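# Exact convergence order of smooth splines for linear-quadratic control problems with a convex control constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abstract linear-quadratic control problem with a vector-valued control and one smooth convex pointwise constraint is considered. The control is discretized by $C^{k-1}$ splines of degree $k\ge2$ on a uniform grid, and the constraint is imposed at every time. We assume that the optimal control is smooth, that the constraint is strongly active on the whole interval, and that a nondegeneracy condition holds. Then admissible splines approximate the optimal control with order $k+1$, but the discrete optimal controls converge in $L^2$ with the exact order $(k+1)(2k+1)/(4k)$. This is $15/8$ for quadratic and $7/3$ for cubic splines. For compact solution operators we show that the error concentrates in two boundary layers which are much wider than the mesh, and we determine their profiles and the asymptotic error constant.

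**Keywords:** Linear-quadratic optimal control, control constraints, splines, lower bounds, boundary layers.

**AMS subject classification:** 49N10, 49M25, 41A15

## 1 Introduction

We study the discretization of the problem

$$(P)\begin{cases}\min\quad J(u)=\frac12\|Su-y_d\|_Y^2+\frac\nu2\|u\|_U^2\\ \text{subject to } u\in C=\{u\in U\mid g(t,u(t))\le0\ \text{ a.e. on }[0,T]\}.\end{cases}$$

Here $U=L^2(0,T;\mathbb R^m)$, $Y$ is a Hilbert space, $S:U\to Y$ is linear and bounded, and $\nu>0$. The scalar function $g\in C^\infty([0,T]\times\mathbb R^m)$ is convex in its second argument, and $C\neq\emptyset$. A typical case is a bound for the Euclidean norm of $u(t)$.

Let $h=T/n$. We denote by $U_h$ the space of $\mathbb R^m$-valued splines of degree $k$ and class $C^{k-1}$ with knots $t_i=ih$. The discrete problem is

$$(P_h)\qquad \min J(u)\quad\text{subject to } u\in C_h=C\cap U_h .$$

The operator $S$ is not discretized.

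Piecewise constant controls converge with order one, see Falk [6]. For a scalar control with box constraints, Rösch [12] proved the order $3/2$ for $k=1$, provided that control and adjoint state are Lipschitz and piecewise $C^2$. We refer to Casas/Mateos [3] for semilinear elliptic problems, to Casas/Tröltzsch [4] for an abstract theory, and to Hager [8] for dual methods. Smooth splines which obey the constraints at all times are used in motion planning, see Van Loock/Pipeleers/Swevers [14].

At the end of [12] it is observed that higher splines bring no gain as long as the switching points are unknown. This leaves open how far the order $3/2$ can be improved when switching points are no obstacle. We therefore consider a smooth optimal control without any switching point. Approximation theory then suggests the order $k+1$, whereas the classical argument for variational inequalities (Falk [7]) gives $(k+1)/2$.

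We show that neither order is the right one if the constraint is strongly active and its normal turns. Under the nondegeneracy condition of section 2, which needs $m\ge2$, the exact order is

$$r_k=\frac{(k+1)(2k+1)}{4k}.$$

| degree $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| order attained by admissible splines | 3 | 4 | 5 | 6 |
| order from the classical argument | 3/2 | 2 | 5/2 | 3 |
| exact order $r_k$ | 15/8 | 7/3 | 45/16 | 33/10 |

Note that $r_1=3/2$ is the exponent of [12]. To our knowledge, both the upper and the lower bound are new for $k\ge2$.

The following heuristic picture explains the exponent. In general a spline cannot stay on the boundary of the admissible set. The resulting gap costs an amount of order $h^{k+1}$, which depends on the normal component of $u^{(k+1)}$. If the normal turns, a tangential displacement of size $\lambda^k$ can reduce this component on an end interval of length $\lambda$. This saves $h^{k+1}\lambda$ and costs $\lambda^{2k+1}$. The two amounts balance for $\lambda=h^{(k+1)/(2k)}$, and then the $L^2$ norm of the displacement is of order $h^{r_k}$.

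Our proof uses several classical tools: local spline projectors (de Boor/Fix [2]), the Bernoulli monospline (Schoenberg [13]), positive quadrature rules as certificates in one-sided approximation (Bojanic/DeVore [1]), and convex duality (Ekeland/Temam [5]). The limit functional resembles the total variation penalties of Mammen/van de Geer [10].

Section 2 contains the assumptions and the two theorems. In section 3 we collect facts on splines and on a limit problem. The theorems are proved in section 4, and an example follows in section 5.

## 2 Optimality conditions and main results

Let $\bar u$ be the solution of $(P)$ and $\bar p=S^*(S\bar u-y_d)$ the adjoint state. We put

$$q=-(\bar p+\nu\bar u).$$

The necessary and sufficient optimality condition reads $(q,u-\bar u)_U\le0$ for all $u\in C$. Below, $\nabla$ refers to the second argument and $\|\cdot\|$ is the $L^2$ norm.

**Assumption (A):** We have $\bar u\in C^\infty([0,T];\mathbb R^m)$, and there is a positive function $\mu\in C^\infty[0,T]$ such that

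$$g(t,\bar u(t))=0,\qquad q(t)=\mu(t)\nabla g(t,\bar u(t))\ne0\qquad\text{for all }t\in[0,T].$$

**Assumption (B):** The function $\kappa=q\cdot\bar u^{(k+1)}$ has at most finitely many zeros. At both end points $\tau\in\{0,T\}$ we have $\kappa(\tau)\neq0$, and the vectors $q(\tau)$, $q'(\tau)$ are linearly independent.

Replacing $g$ by $\mu g$ does not change $C$. Hence we take $\mu\equiv1$ from now on and define

$$H(t)=\nabla^2g(t,\bar u(t)),\qquad R(t,\xi)=g(t,\bar u(t)+\xi)-q(t)\cdot\xi .$$

The function $R(t,\cdot)$ is convex and nonnegative, and $R(t,\xi)=\frac12\xi\cdot H(t)\xi+O(|\xi|^3)$ for small $\xi$.

**Lemma 1** *Let (A) hold, let $v\in U$ and $w=v-\bar u$. Then*

$$J(v)-J(\bar u)=-\int_0^Tq\cdot w\,dt+\frac\nu2\|w\|^2+\frac12\|Sw\|_Y^2. \tag{2.1}$$

*Moreover, $v\in C$ holds if and only if $q\cdot w+R(t,w)\le0$ a.e. In this case $q\cdot w\le0$ a.e.*

This follows by expanding $J$ and from the definition of $R$.

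**Theorem 1** *Let $k\ge2$ and let (A) and (B) hold. For all sufficiently small $h$, problem $(P_h)$ has a unique solution $u_h$, and*

$$c_1h^{r_k}\le\|\bar u-u_h\|\le c_2h^{r_k} \tag{2.2}$$

*with positive constants independent of $h$. In contrast, $\inf_{v\in C_h}\|\bar u-v\|=O(h^{k+1})$.*

To describe the error itself we need more notation. Let $B_{k+1}$ be the Bernoulli polynomial, and let $b$ be the 1-periodic function with

$$b(\theta)=-\frac{B_{k+1}(\theta)}{(k+1)!}=\sum_{l\ne0}\frac{e^{2\pi \mathrm il\theta}}{(2\pi \mathrm il)^{k+1}},\qquad 0\le\theta\le1. \tag{2.3}$$

It is of class $C^{k-1}$, has mean value zero, and satisfies $b^{(k+1)}=-1$ between the integers. We set

$$\beta_-=\min b<0,\qquad\beta_+=\max b>0,\qquad\sigma(\xi)=\max(\beta_-\xi,\beta_+\xi).$$

For $\tau\in\{0,T\}$ we write $\kappa_\tau=\kappa(\tau)$ and $H_\tau=H(\tau)$. The number $\beta_\tau\in\{\beta_-,\beta_+\}$ is defined by $\sigma(\kappa_\tau)=\beta_\tau\kappa_\tau$. With $\iota_0=1$ and $\iota_T=-1$ we put

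$$d_\tau=-(k+1)\,\iota_\tau^k\,q'(\tau),\qquad a_\tau=\min\{e\cdot(\nu I+H_\tau)e\mid q(\tau)\cdot e=0,\ d_\tau\cdot e=1\}.$$

By (B) the minimum is attained at a unique vector $e_\tau$, and $a_\tau>0$. The multiplier rule gives

$$(\nu I+H_\tau)e_\tau-a_\tau d_\tau\in\mathbb R\,q(\tau). \tag{2.4}$$

Finally, let $\ell_\tau=(\beta_\tau/(a_\tau\kappa_\tau))^{1/(2k)}$, and let $x_\tau\in H^k(0,\infty)$ be the solution of

$$\begin{cases}\min\quad\displaystyle\int_0^\infty\Big(x+\tfrac12\big(x^{(k)}\big)^2\Big)ds\\[1mm] \text{subject to } x(0)=1,\quad x'(0)=\dots=x^{(k-1)}(0)=0\\[1mm] \text{and } 0\le x\le(\beta_+-\beta_-)/|\beta_\tau|.\end{cases} \tag{2.5}$$

Existence and uniqueness are shown in Lemma 4. The function $x_\tau$ depends only on $k$ and on the sign of $\kappa_\tau$. Problem (2.5) has a state constraint of order $k$. For $k=3$ it is of the type studied by Robbins [11].

**Theorem 2** *In addition to the assumptions of Theorem 1, let $S$ be compact. Put $\lambda=h^{(k+1)/(2k)}$ and*

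$$W_\tau(s)=\lambda^{-k}(u_h-\bar u)(\tau+\iota_\tau\lambda s)\quad\text{for }0<s<\frac T{2\lambda}, \tag{2.6}$$

*with $W_\tau(s)=0$ for larger $s$. Then, as $h\to0$,*

$$W_\tau\to(-1)^k\kappa_\tau\ell_\tau^k\;x_\tau^{(k)}(\cdot/\ell_\tau)\,e_\tau\qquad\text{in }L^2(0,\infty;\mathbb R^m).$$

*In particular, $\|\bar u-u_h\|_{L^\infty}\ge c\,h^{(k+1)/2}$ for some $c>0$ and all small $h$, and*

$$\lim_{h\to0}h^{-2r_k}\|\bar u-u_h\|^2=\sum_{\tau\in\{0,T\}}\kappa_\tau^2\,|e_\tau|^2\,\ell_\tau^{2k+1}\,\|x_\tau^{(k)}\|^2. \tag{2.7}$$

Both theorems are proved in section 4.

## 3 Auxiliary results

In the lemmas below $k\ge2$, the assumptions (A) and (B) hold, and $h$ is small. We write $\lesssim$ for inequalities up to a constant independent of $h$. We use the scales

$$\varepsilon=h^{k+1}=\lambda^{2k},\qquad\delta=h/\lambda .$$

They satisfy

$$\delta\to0,\qquad\delta^{k+1}=\lambda^{k-1}\le\min(\delta,\lambda),\qquad\varepsilon\lambda=\lambda^{2k+1}=h^{2r_k}. \tag{3.1}$$

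Let $M$ be the cardinal B-spline of degree $k$ with support $[0,k+1]$ and integral one. Every $v\in U_h$ has the form $v=\sum_{i=-k}^{n-1}v_iM(\cdot/h-i)$. The $k+1$ B-splines which do not vanish on a cell form a basis of the polynomials of degree $k$ there. Therefore

$$h\sum_i|v_i|\lesssim\|v\|_{L^1}. \tag{3.2}$$

For each $i$ we select a cell of $[0,T]$ in the support of the $i$-th B-spline. We interpolate a continuous function $f$ at $k+1$ equidistant points of this cell and take the $i$-th B-spline coefficient of the interpolant. These coefficients define a linear projector $Q$ onto the splines with

$$|Qf(t)|\lesssim\max_{I_t}|f|,\qquad I_t=\{t'\in[0,T]\mid|t'-t|\le(k+1)h\}. \tag{3.3}$$

It acts componentwise on vector-valued functions.

**Lemma 2** *Let $F$ be smooth, let $f$ be Lipschitz, and let $G=F+\varepsilon\,b(\cdot/h)F^{(k+1)}+f$. Then*

$$|(QG-G)(t)|\lesssim\varepsilon h\max_{I_t}|F^{(k+2)}|+h\operatorname{Lip}(f;I_t).$$

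*Proof:* Fix $t$, and let $F_t$ be the Taylor polynomial of $F$ of degree $k+1$ at $t$. The function

$$G_t=F_t+\varepsilon\,b(\cdot/h)F^{(k+1)}(t)+f(t)$$

is of class $C^{k-1}$, and its derivative of order $k+1$ vanishes in every cell. Hence $QG_t=G_t$. On $I_t$, the difference $G-G_t$ is bounded by the right-hand side of the assertion. It remains to apply (3.3) to this difference. □

The next lemma describes a shifted rectangle rule applied to the product of a smooth function and a spline. It is important that no derivative of the spline appears.

**Lemma 3** *Let $\theta\in[0,1)$ and let $L\ge k+1$ be an integer. There are numbers $\gamma_j(\theta)$ with $\gamma_{k+1}(\theta)=(-1)^{k+1}b(\theta)$ such that the operator*

$$E_\theta f=\sum_{j=k+1}^L\gamma_j(\theta)h^jf^{(j)}$$

*satisfies, for all $f\in C_c^\infty(0,T;\mathbb R^m)$ and $v\in U_h$,*

$$\Big|h\sum_{i=0}^{n-1}(f\cdot v)(t_i+\theta h)-\int_0^T(f+E_\theta f)\cdot v\,dt\Big|\lesssim h^{L+1}\|f^{(L+1)}\|_{L^\infty}\|v\|_{L^1}.$$

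*Proof:* For a polynomial $\phi$ put

$$\mathcal D(\phi)=\sum_{i\in\mathbb Z}(\phi M)(i+\theta)-\int\phi M .$$

The Fourier transform of $M$ is $\hat M(\xi)=((1-e^{-\mathrm i\xi})/(\mathrm i\xi))^{k+1}$. Poisson's formula gives

$$\mathcal D(s^j)=\sum_{l\ne0}\mathrm i^j\hat M^{(j)}(2\pi l)\,e^{2\pi\mathrm il\theta}.$$

For $l\neq0$ we have $\hat M^{(j)}(2\pi l)=0$ if $j\le k$, and $\hat M^{(k+1)}(2\pi l)=(k+1)!/(2\pi l)^{k+1}$. Thus $\mathcal D(s^j)=0$ for $j\le k$, and (2.3) yields $\mathcal D(s^{k+1})=(k+1)!\,(-1)^{k+1}b(\theta)$.

Since $\int M=1$, we can determine $\gamma_{k+1},\dots,\gamma_L$ successively such that

$$\mathcal D(\phi)=\sum_{j=k+1}^L\gamma_j\int\phi^{(j)}M$$

holds for all $\phi$ of degree at most $L$. The first of these numbers has the stated value.

Now extend $f$ by zero and expand it to degree $L$ on the support of one B-spline $M(\cdot/h-i)$. The Taylor polynomial produces no defect. The remainder produces $O(h^{L+2}\|f^{(L+1)}\|_{L^\infty})$. Summation by means of (3.2) finishes the proof. □

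We turn to the limit problem at an end point $\tau$. Let $\Phi$ be the space of smooth functions on $[0,\infty)$ with bounded support, with no condition at $0$. Let $Z_\tau$ be the set of smooth functions $z:[0,\infty)\to[\beta_-,\beta_+]$ which vanish near $0$ and equal $\beta_\tau$ for large $s$. We define

$$P_\tau(\varphi)=\int_0^\infty\Big(\frac{a_\tau}2\varphi^2+\sigma(\kappa_\tau+\varphi^{(k)})-\sigma(\kappa_\tau)\Big)ds,$$

$$D_\tau(z)=\int_0^\infty\Big((z-\beta_\tau)\kappa_\tau-\frac{a_\tau}2\zeta^2\Big)ds,\qquad\text{where }\ \zeta=\frac{(-1)^{k+1}}{a_\tau}z^{(k)}. \tag{3.4}$$

**Lemma 4** *Problem (2.5) has a unique solution $x_\tau$. There is a sequence in $Z_\tau$ along which $D_\tau(z)\to\inf_\Phi P_\tau$ and*

$$\zeta\to\bar\zeta_\tau:=(-1)^k\kappa_\tau\ell_\tau^k\,x_\tau^{(k)}(\cdot/\ell_\tau)\qquad\text{in }L^2(0,\infty).$$

*Proof:* We omit the index $\tau$. Let $\varphi\in\Phi$ and $z\in Z$. From $\sigma(\xi)\ge z\xi$ and integration by parts we get

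$$P(\varphi)\ge D(z)+\frac a2\|\varphi-\zeta\|^2 .$$

Hence $P_*=\inf_\Phi P$ is finite, and $D\le P_*$ on $Z$.

Let $\bar Z$ be the set of all $z:(0,\infty)\to[\beta_-,\beta_+]$ such that $z-\beta\in L^1$ and the extension of $z$ by zero has a $k$-th derivative in $L^2(\mathbb R)$. For such $z$ we have $z-\beta\in L^2$, and therefore $z-\beta\in H^k(0,\infty)$. We cut off $z-\beta$ far away from the origin, shift the resulting function slightly to the right, and mollify. These operations preserve the bounds. They give elements $z_j\in Z$ with

$$\|z_j-z\|_{L^1}+\|z_j^{(k)}-z^{(k)}\|\to0. \tag{3.5}$$

In particular, $D\le P_*$ on $\bar Z$.

The functional

$$\Psi(f_1,f_2)=\int_0^\infty\Big(\frac a2f_1^2+\sigma(\kappa+f_2)-\sigma(\kappa)\Big)ds$$

is convex and continuous on $L^2\times L^1$. Its infimum over the subspace $\{(\varphi,\varphi^{(k)})\mid\varphi\in\Phi\}$ is $P_*$. By the separation theorem there is a pair $(f,\bar z)\in L^2\times L^\infty$ with

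$$\int_0^\infty(f\varphi+\bar z\varphi^{(k)})\,ds=0,\qquad\Psi(f_1,f_2)\ge P_*+\int_0^\infty(ff_1+\bar zf_2)\,ds$$

for all $\varphi\in\Phi$ and all $(f_1,f_2)$. The first relation says that $\bar z^{(k)}=(-1)^{k+1}f$ on $\mathbb R$ after extension by zero.

In the second relation we first take for $f_2$ large positive and negative multiples of characteristic functions. This gives $\beta_-\le\bar z\le\beta_+$, and so $(\bar z-\beta)\kappa\le0$. Next we take $f_1=f/a$ and $f_2=-\kappa1_{(0,j)}$, and let $j\to\infty$. We obtain $\bar z-\beta\in L^1$ and $D(\bar z)\ge P_*$. Thus $\bar z$ maximizes $D$ on $\bar Z$, with value $P_*$. The maximizer is unique by strict concavity.

Finally, the substitution $z(s)=\beta\,(1-x(s/\ell))$ maps $\bar Z$ onto the set of admissible functions of (2.5) with finite cost. By the definition of $\ell$ it gives

$$D(z)=-\beta\kappa\ell\int_0^\infty\Big(x+\tfrac12\big(x^{(k)}\big)^2\Big)ds,\qquad\zeta=(-1)^k\kappa\ell^kx^{(k)}(\cdot/\ell).$$

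The assertion follows from (3.5), applied to $\bar z$. □

## 4 Error estimates

We estimate the optimal value of $(P_h)$ from both sides up to $o(\varepsilon\lambda)$. The leading term of $J(u_h)-J(\bar u)$ will be $\varepsilon J_1$, where

$$J_1=\int_0^T\sigma(\kappa(t))\,dt .$$

The information on $u_h-\bar u$ is contained in the next term. We use the notation

$$s_\tau=|t-\tau|/\lambda,\qquad\vartheta(t)=e^{-s_0}+e^{-s_T}.$$

Then $|\vartheta^{(j)}|\le\lambda^{-j}\vartheta$, $\int\vartheta\lesssim\lambda$ and $\|\vartheta\|\lesssim\lambda^{1/2}$. On each interval $I_t$ the weight $\vartheta$ varies only by a bounded factor. For $\varphi\in\Phi$ we have $|\varphi(s_\tau)|\lesssim\vartheta$.

Sums over $\tau$ run through $\{0,T\}$. In the next two lemmas the functions $\varphi_\tau$ and $z_\tau$ are fixed while $h\to0$, and constants may depend on them.

**Lemma 5** *Let $\varphi_0,\varphi_T\in\Phi$. For small $h$ there is $v\in C_h$ such that $w=v-\bar u$ satisfies*

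$$\Big\|w-\lambda^k\sum_\tau\varphi_\tau(s_\tau)e_\tau\Big\|=o(\lambda^{k+1/2}), \tag{4.1}$$

$$-\int_0^Tq\cdot w\,dt+\frac\nu2\|w\|^2=\varepsilon J_1+\varepsilon\lambda\sum_\tau P_\tau(\varphi_\tau)+o(\varepsilon\lambda). \tag{4.2}$$

*If $\varphi_0=\varphi_T=0$, then $\|w\|\lesssim\varepsilon$.*

*Proof:* Let $e_\tau(t)$ be the orthogonal projection of $e_\tau$ onto $q(t)^\perp$. We put

$$\eta(t)=\lambda^k\sum_\tau\varphi_\tau(s_\tau)e_\tau(t),\qquad F=\bar u+\eta,\qquad\tilde\kappa=q\cdot F^{(k+1)}.$$

Then $q\cdot\eta=0$ and $|F^{(j)}|\lesssim1+\lambda^{k-j}\vartheta$. In Leibniz' formula for $q\cdot\eta^{(j)}$, the term in which all derivatives fall on $\varphi_\tau$ vanishes. Moreover, $q\cdot e_\tau'(t)=-q'\cdot e_\tau(t)$ and $d_\tau\cdot e_\tau=1$. Therefore

$$\tilde\kappa=\kappa+\sum_\tau\varphi_\tau^{(k)}(s_\tau)+O(\lambda\vartheta),\qquad|q\cdot F^{(k+2)}|+|\tilde\kappa'|\lesssim1+\vartheta/\lambda. \tag{4.3}$$

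With $\omega=h(1+\vartheta/\lambda)=h+\delta\vartheta$ and a constant $K$ to be chosen, we define

$$\alpha=\varepsilon\sigma(\tilde\kappa)+R(t,\eta),\qquad G=F+\varepsilon\,b(\cdot/h)F^{(k+1)}-\alpha\frac q{|q|^2},\qquad v=QG-K\varepsilon\,Q(\omega q).$$

We take $h$ so small that $K\omega\le1$. The constants in the following estimates are then independent of $K$.

We have $|\alpha|\lesssim\varepsilon$ and $h\operatorname{Lip}(\alpha q/|q|^2;I_t)\lesssim\varepsilon\omega(t)$. Since $Q$ reproduces constants, (3.3) gives $Q(\omega q)=\omega q+O(\delta\omega)$. Lemma 2 yields $|QG-G|\lesssim\varepsilon h(1+\vartheta/\lambda^2)$. Consequently,

$$|w-\eta|\lesssim\varepsilon(1+\vartheta/\lambda). \tag{4.4}$$

Together with (3.1) this implies

$$|R(t,w)-R(t,\eta)|\lesssim|\eta||w-\eta|+|w-\eta|^2\lesssim\varepsilon\omega .$$

The normal component of $QG-G$ obeys a better bound. Fix $t$ and apply Lemma 2 to the scalar function $t'\mapsto q(t)\cdot G(t')$. For $t'\in I_t$, it follows from (4.3) and $|q(t)-q(t')|\lesssim h$ that

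$$|q(t)\cdot F^{(k+2)}(t')|\lesssim1+\vartheta(t)/\lambda .$$

Hence $|q\cdot(QG-G)|\lesssim\varepsilon\omega$, and

$$q\cdot w=\varepsilon\,b(\cdot/h)\tilde\kappa-\alpha+O(\varepsilon\omega)-K\varepsilon\omega\,(|q|^2+O(\delta)). \tag{4.5}$$

Because of $b\tilde\kappa\le\sigma(\tilde\kappa)$ we arrive at

$$q\cdot w+R(t,w)\le\varepsilon\omega\Big(c-\frac K2\min|q|^2\Big)$$

with $c$ independent of $K$. We fix $K$ so large that the right-hand side is negative. Then $v\in C_h$ by Lemma 1.

Estimate (4.4) gives $\|w-\eta\|\lesssim\lambda^{2k-1/2}$. This proves (4.1), since $k\ge2$ and $e_\tau(t)=e_\tau+O(|t-\tau|)$.

Next, we have $\int\omega\lesssim h$. The function $\tilde\kappa$ is bounded and has bounded variation, uniformly in $h$. As $b$ has mean value zero, integration by parts shows $\int b(t/h)\tilde\kappa\,dt=O(h)$. Thus (4.5) gives

$$-\int_0^Tq\cdot w\,dt=\varepsilon\int_0^T\sigma(\tilde\kappa)\,dt+\int_0^TR(t,\eta)\,dt+O(\varepsilon h).$$

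From (4.3), (4.1) and the definition of $a_\tau$ we find

$$\int_0^T\sigma(\tilde\kappa)\,dt=J_1+\lambda\sum_\tau\int_0^\infty\big(\sigma(\kappa_\tau+\varphi_\tau^{(k)})-\sigma(\kappa_\tau)\big)ds+O(\lambda^2),$$

$$\int_0^TR(t,\eta)\,dt+\frac\nu2\|w\|^2=\varepsilon\lambda\sum_\tau\frac{a_\tau}2\|\varphi_\tau\|^2+o(\varepsilon\lambda).$$

Since $h=o(\lambda)$, this proves (4.2). If $\varphi_0=\varphi_T=0$, then $F=\bar u$ has bounded derivatives, and (4.4) holds with $\varepsilon$ on the right-hand side. □

In particular, the closed convex set $C_h$ is nonempty, so $u_h$ exists and is unique. We compare $u_h$ with the spline belonging to $\varphi_0=\varphi_T=0$. By Lemma 1 this gives the preliminary estimate

$$\|q\cdot(u_h-\bar u)\|_{L^1}+\|u_h-\bar u\|^2\lesssim\varepsilon. \tag{4.6}$$

From now on $w=u_h-\bar u$. We use the functions $W_\tau$ of (2.6), also for noncompact $S$, and write

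$$\|W\|^2=\|W_0\|^2+\|W_T\|^2=\|w\|^2/(\varepsilon\lambda). \tag{4.7}$$

**Lemma 6** *Let $\varphi_\tau\in\Phi$ and $z_\tau\in Z_\tau$, and let $\zeta_\tau$ belong to $z_\tau$ by (3.4). Then*

$$\begin{aligned}\frac1{\varepsilon\lambda}\Big(-\int_0^Tq\cdot w\,dt-\varepsilon J_1\Big)\ \ge\ &\sum_\tau\int_0^\infty\Big((z_\tau-\beta_\tau)\kappa_\tau-\tfrac12\varphi_\tau^2\,e_\tau\cdot H_\tau e_\tau\Big)ds\\&+\sum_\tau\int_0^\infty\big(\varphi_\tau H_\tau e_\tau-\zeta_\tau(\nu I+H_\tau)e_\tau\big)\cdot W_\tau\,ds\\&-o(1)\,(1+\|W\|).\end{aligned}$$

*Proof:* We call a number *negligible* if it is $o(\varepsilon\lambda)(1+\|W\|)$. By (4.7), the integral $\int f\cdot w$ is negligible whenever $\|f\|=o(\lambda^{k+1/2})$.

*1. A nonnegative slack function.* We put

$$\eta=\lambda^k\sum_\tau\varphi_\tau(s_\tau)e_\tau,\qquad\tilde q=q+\nabla R(t,\eta),\qquad\alpha=\nabla R(t,\eta)\cdot\eta-R(t,\eta).$$

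These functions satisfy

$$|(\tilde q-q)^{(j)}|\lesssim\lambda^{k-j}\vartheta,\qquad|\alpha^{(j)}|\lesssim\varepsilon\lambda^{-j}\vartheta\qquad(j\ge0). \tag{4.8}$$

Lemma 1 and the convexity of $R(t,\cdot)$ imply

$$\psi:=\alpha-\tilde q\cdot w\ge0\qquad\text{on }[0,T].$$

By (4.6) and (4.8) we have $\int\psi\lesssim\varepsilon$. We write $-q\cdot w=\psi-\alpha+(\tilde q-q)\cdot w$ and expand $R$. Up to a negligible term, this gives

$$-\int_0^Tq\cdot w\,dt=\int_0^T\psi\,dt+\varepsilon\lambda\sum_\tau\int_0^\infty\Big(\varphi_\tau H_\tau e_\tau\cdot W_\tau-\tfrac12\varphi_\tau^2\,e_\tau\cdot H_\tau e_\tau\Big)ds. \tag{4.9}$$

It remains to bound $\int\psi$ from below.

*2. Two weights.* Let $\Lambda=\lambda^{3/4}$, and let $N$ be the union of the intervals of radius $\Lambda$ around the zeros of $\kappa$. We choose a smooth function $z:[0,T]\to[\beta_-,\beta_+]$ as follows.

- In a fixed neighbourhood of $\tau$ without zeros of $\kappa$, we set $z(t)=z_\tau(s_\tau)$.
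- At all other points outside $N$, we set $z=\beta_\pm$ where $\pm\kappa>0$.
- In $N$ we connect these values such that $|z^{(j)}|\lesssim\Lambda^{-j}$.

Since $|\kappa|\lesssim\Lambda$ on $N$ and $\Lambda^2=o(\lambda)$, we have

$$\int_0^Tz\kappa\,dt=J_1+\lambda\sum_\tau\int_0^\infty(z_\tau-\beta_\tau)\kappa_\tau\,ds+o(\lambda). \tag{4.10}$$

Both functions $z_\tau$ vanish on some interval $[0,s_*]$ with $s_*>0$. Take a smooth $\chi_*:[0,\infty)\to[0,1]$ which vanishes near $0$ and equals one on $[s_*,\infty)$. Put $\chi(t)=\chi_*(s_0)\chi_*(s_T)$. With a constant $K$ to be chosen we define

$$\rho_+=(1-K\lambda^{k-1}\vartheta)\frac{z-\beta_-\chi}{\beta_+-\beta_-},\qquad\rho_-=(1-K\lambda^{k-1}\vartheta)\frac{\beta_+\chi-z}{\beta_+-\beta_-}.$$

Let $h$ be so small that $K\lambda^{k-1}\le\frac12$. Then $\rho_\pm$ are nonnegative and have compact support in $(0,T)$. Furthermore,

$$\rho_++\rho_-\le1-K\lambda^{k-1}\vartheta,\qquad\beta_+\rho_++\beta_-\rho_-=\tilde z:=(1-K\lambda^{k-1}\vartheta)z, \tag{4.11}$$

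$$|\rho_\pm^{(j)}|\lesssim\lambda^{-j}\vartheta+\Lambda^{-j}1_N\qquad(j\ge1). \tag{4.12}$$

The constants in (4.12) do not depend on $K$.

*3. Quadrature.* Choose $\theta_\pm\in[0,1)$ with $b(\theta_\pm)=\beta_\pm$. Since $\delta$ is a positive power of $h$, we can fix $L\ge k+1$ with $\delta^L=o(\varepsilon\lambda)$. We apply the rectangle rule with the nodes $t_i+\theta_\pm h$ to the nonnegative function

$$\rho_\pm\psi=\rho_\pm(\alpha+\tilde q\cdot\bar u)-\rho_\pm\tilde q\cdot u_h .$$

The first term on the right is smooth and compactly supported, and its $j$-th derivative is $O(\lambda^{-j})$. By the Euler–Maclaurin formula its quadrature error is $O(\delta^L)$. For the second term we use Lemma 3, noting that $u_h$ is bounded in $L^1$. Both quadrature sums are nonnegative. Adding them, we obtain

$$\int_0^T(\rho_++\rho_-)\psi\,dt\ge\int_0^T\Gamma\cdot(\bar u+w)\,dt-o(\varepsilon\lambda), \tag{4.13}$$

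where

$$\Gamma=E_{\theta_+}(\rho_+\tilde q)+E_{\theta_-}(\rho_-\tilde q).$$

By (4.11), the terms of $\Gamma$ with $j=k+1$ add up to $(-1)^{k+1}\varepsilon(\tilde z\tilde q)^{(k+1)}$. Moving all derivatives onto $\bar u$, we find

$$\int_0^T\Gamma\cdot\bar u\,dt=\varepsilon\int_0^T\tilde z\,\tilde q\cdot\bar u^{(k+1)}dt+O(\varepsilon h)=\varepsilon\int_0^Tz\kappa\,dt+o(\varepsilon\lambda). \tag{4.14}$$

*4. The integral of $\Gamma\cdot w$.* By Leibniz' formula, $\Gamma$ is a linear combination of the terms $h^j\rho_\pm^{(j-i)}\tilde q^{(i)}$ with $k+1\le j\le L$ and $0\le i\le j$.

The terms with $i=0$ add up to $A\tilde q$ with a scalar function $A$. From (4.12) and (3.1) we get

$$|A|\le c_0\lambda^{k-1}\vartheta+c_0(h/\Lambda)^{k+1}=c_0\lambda^{k-1}\vartheta+o(\lambda),$$

where $c_0$ is independent of $K$. We choose $K=c_0$. Then (4.11) gives $\rho_++\rho_-+A\le1+o(\lambda)$. Using $\tilde q\cdot w=\alpha-\psi$, $\psi\ge0$ and $\int\psi\lesssim\varepsilon$, we conclude that

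$$\int_0^T(\rho_++\rho_-)\psi\,dt-\int_0^TA\tilde q\cdot w\,dt\le\int_0^T\psi\,dt+o(\varepsilon\lambda). \tag{4.15}$$

For $i\ge1$ we split $\tilde q^{(i)}=q^{(i)}+(\tilde q-q)^{(i)}$. By (4.8), the second part contributes $O(\delta^j\lambda^k\vartheta)$. For the first part, (4.12) and (3.1) give

$$|h^j\rho_\pm^{(j-i)}q^{(i)}|\lesssim\varepsilon+\varepsilon\Lambda^{-k}1_N+\delta^{j-k-1}\lambda^{i-1}\,\lambda^k\vartheta .$$

All these bounds have $L^2$ norm $o(\lambda^{k+1/2})$, except for the last summand when $j=k+1$ and $i=1$. The terms with these indices add up to $(-1)^{k+1}(k+1)\varepsilon\tilde z^{(k)}q'$. By the definitions of $\zeta_\tau$ and $d_\tau$, it follows that

$$\Big\|\Gamma-A\tilde q+\lambda^k\sum_\tau\zeta_\tau(s_\tau)\,a_\tau d_\tau\Big\|=o(\lambda^{k+1/2}).$$

According to (2.4), the vector $a_\tau d_\tau$ differs from $(\nu I+H_\tau)e_\tau$ by a multiple of $q(\tau)$. This multiple makes a negligible contribution to $\int\Gamma\cdot w$. Indeed, $q(\tau)=q(t)+O(\lambda)$ on the support of $\zeta_\tau(s_\tau)$, and $\lambda^k\|q\cdot w\|_{L^1}\lesssim\varepsilon\lambda^k=o(\varepsilon\lambda)$ by (4.6). Thus, up to a negligible term,

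$$\int_0^T(\Gamma-A\tilde q)\cdot w\,dt=-\varepsilon\lambda\sum_\tau\int_0^\infty\zeta_\tau(\nu I+H_\tau)e_\tau\cdot W_\tau\,ds. \tag{4.16}$$

Combining (4.13)–(4.16), we obtain, again up to a negligible term,

$$\int_0^T\psi\,dt\ge\varepsilon\int_0^Tz\kappa\,dt-\varepsilon\lambda\sum_\tau\int_0^\infty\zeta_\tau(\nu I+H_\tau)e_\tau\cdot W_\tau\,ds .$$

We insert this and (4.10) into (4.9), and the lemma is proved. □

For the proofs of the theorems we introduce

$$\Delta_h=\frac{J(u_h)-J(\bar u)-\varepsilon J_1}{\varepsilon\lambda}.$$

*Proof of Theorem 1:* The existence of $u_h$ and the bound for the best approximation follow from Lemma 5. The same lemma, (2.1) and $J(u_h)\le J(v)$ give

$$\limsup_{h\to0}\Delta_h\le\sum_\tau\Big(P_\tau(\varphi_\tau)+\tfrac12\|S\|^2|e_\tau|^2\|\varphi_\tau\|^2\Big) \tag{4.17}$$

for all $\varphi_\tau\in\Phi$.

Take $\varphi\in\Phi$ with $\beta_\tau\varphi^{(k-1)}(0)=1$. Since $\kappa_\tau\ne0$, the function $\sigma$ is linear near $\kappa_\tau$ with slope $\beta_\tau$. For small $\xi>0$ we therefore have

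$$P_\tau(\xi\varphi)=-\xi+\frac{a_\tau}2\xi^2\|\varphi\|^2 .$$

Hence the right-hand side of (4.17) can be made negative. There is thus a constant $c_*>0$ with

$$\Delta_h\le-c_*\qquad\text{for all small }h. \tag{4.18}$$

Next we choose functions $z_\tau\in Z_\tau$ which pass from $0$ to $\beta_\tau$ so quickly that

$$\sum_\tau\int_0^\infty(z_\tau-\beta_\tau)\kappa_\tau\,ds\ge-\frac{c_*}2 .$$

Lemma 6 with $\varphi_\tau=0$ and (2.1) yield a constant $c$ such that

$$\Delta_h\ge-\frac34c_*-c\|W\|+\frac\nu2\|W\|^2$$

for all small $h$. A comparison with (4.18) shows

$$\frac{c_*}4+\frac\nu2\|W\|^2\le c\|W\| .$$

Therefore $c_*/(4c)\le\|W\|\le2c/\nu$. By (4.7) and (3.1), this is (2.2). □

*Proof of Theorem 2:* Let $v$ be the spline from Lemma 5. By (4.1), the functions $\lambda^{-k-1/2}(v-\bar u)$ converge weakly to zero in $U$. Since $S$ is compact, we get $\|S(v-\bar u)\|_Y^2=o(\varepsilon\lambda)$. Thus (4.17) improves to

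$$\limsup_{h\to0}\Delta_h\le\sum_\tau\inf_\Phi P_\tau .$$

Now let $z_\tau\in Z_\tau$ be arbitrary, and apply Lemma 6 with $\varphi_\tau=\zeta_\tau$. The norm $\|W\|$ is bounded by Theorem 1. Using (2.1) and completing the square, we find

$$\Delta_h\ge\sum_\tau\Big(D_\tau(z_\tau)+\frac\nu2\|W_\tau-\zeta_\tau e_\tau\|^2\Big)-o(1).$$

Consequently,

$$\limsup_{h\to0}\frac\nu2\sum_\tau\|W_\tau-\zeta_\tau e_\tau\|^2\le\sum_\tau\Big(\inf_\Phi P_\tau-D_\tau(z_\tau)\Big).$$

Along the sequences of Lemma 4 the right-hand side tends to zero and $\zeta_\tau\to\bar\zeta_\tau$. The triangle inequality gives $W_\tau\to\bar\zeta_\tau e_\tau$, and (2.7) follows from (4.7).

The limit is not zero, because $x_\tau^{(k)}=0$ would imply $x_\tau\equiv1$. Hence the $L^2$ norms of $W_\tau$ on a suitable bounded interval stay away from zero. Since $\lambda^k=h^{(k+1)/2}$, this gives the lower bound in $L^\infty$. □

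**Remark 1** Estimate (2.2) also holds for $k=1$ under (A) and (B), if the set $\{\xi\mid g(t,\xi)\le0\}$ does not depend on $t$. The constraint then acts on each nodal value separately. The proof of [12, Theorem 1] uses only the convexity of this set, so it gives the upper bound.

For the lower bound, let $\phi$ be the hat function at $t=0$. Variation of the first nodal value shows that

$$\frac2h\int_0^h\big(q-(S^*S+\nu I)w\big)\phi\,dt=q(0)+\frac h3q'(0)+O(h^2+h^{-1/2}\|w\|)$$

is an outer normal to the set at $u_h(0)$. Hence this vector is a multiple of $\nabla g(0,u_h(0))$. By an inverse estimate, the gradient equals $q(0)+O(h^2+h^{-1/2}\|w\|)$, and the factor is bounded. Projection onto $q(0)^\perp$ gives $h\lesssim h^2+h^{-1/2}\|w\|$. Thus the order $3/2$ is exact here although $\bar u$ has no kink.

## 5 An example

We steer a point mass in the plane by a bounded force:

$$\ddot y=u,\qquad y(0)=\dot y(0)=0,\qquad|u(t)|\le1 .$$

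We take $Y=\mathbb R^4$ and $Su=(y(T),\dot y(T))$. This operator is compact, and $S^*(\xi_1,\xi_2)(t)=(T-t)\xi_1+\xi_2$.

For a parameter $t_*>0$ we write $r=t+t_*$ and put

$$\bar u(t)=\frac{(1,r)}{\sqrt{1+r^2}},\qquad y_d=S\bar u-2\nu\,\big((0,1),\,-(1,T+t_*)\big).$$

Then $\bar p=-2\nu(1,r)$, and

$$q=\mu\bar u\qquad\text{with}\qquad\mu=\nu\big(2\sqrt{1+r^2}-1\big)>0 .$$

Hence $\bar u$ is optimal, and (A) holds for $g(t,\xi)=\frac12(|\xi|^2-1)$.

The vectors $q$ and $q'$ are independent everywhere, since $\bar u'$ is nonzero and orthogonal to $\bar u$. With $f(r)=(1+r^2)^{-1/2}$ we have

$$\bar u\cdot\bar u^{(k+1)}=f\,\big((1+r^2)f^{(k+1)}+(k+1)rf^{(k)}\big).$$

The expansion $f=r^{-1}-\frac12r^{-3}+\dots$ shows that

$$\bar u\cdot\bar u^{(k+1)}=(-1)^k\frac{k\,(k+1)!}{2\,r^{k+3}}\big(1+O(r^{-2})\big)\qquad\text{as }r\to\infty .$$

So for each $k$, assumption (B) holds if $t_*$ is large enough. For $k=2$ the product equals $6r/(1+r^2)^3$, and every $t_*>0$ is allowed. For these parameters both theorems apply, although control and adjoint state are analytic.

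For quadratic splines the profile of the layer can be written down. With $s_1=72^{1/4}$, the solution of (2.5) is

$$x_\tau(s)=\Big(1-\frac s{s_1}\Big)^3\Big(1+\frac{3s}{s_1}\Big)\quad\text{for }s\le s_1,\qquad x_\tau(s)=0\quad\text{for }s\ge s_1 .$$

Indeed, this function is admissible and satisfies $x_\tau^{(4)}=-1$ on $(0,s_1)$. For every admissible $x$, integration by parts gives

$$\int_0^\infty\big((x-x_\tau)+x_\tau''(x-x_\tau)''\big)ds=\frac{24}{s_1^3}\,x(s_1)+\int_{s_1}^\infty x\,ds\ge0,$$

which is the optimality condition. On $[0,s_1]$ we find

$$x_\tau''(s)=\frac{12}{s_1^2}\Big(1-\frac s{s_1}\Big)\Big(\frac{3s}{s_1}-1\Big),$$

and $\|x_\tau''\|^2=4s_1/15$. Thus (2.7) becomes

$$\lim_{h\to0}h^{-15/4}\|\bar u-u_h\|^2=\frac{4\cdot72^{1/4}}{15}\sum_\tau\kappa_\tau^2|e_\tau|^2\ell_\tau^5 .$$

To leading order in $L^2$, the error consists of two tangential parabolic arcs. Their height is proportional to $h^{3/2}$ and their width to $h^{3/4}$.

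These results concern uniform grids, simple knots and a constraint imposed at every time. They do not apply to scalar controls, for which the normal cannot turn, or to the variational discretization of Hinze [9], in which the control is not restricted to a spline space.
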